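# Asynchronous Multiplicative Updates for Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sha, Lin, Saul, and Lee proved that their multiplicative updates for nonnegative quadratic programming converge when the objective is strictly convex and all variables are updated in parallel. In this article, we show that neither assumption is needed. For convex problems that have a solution, the iterates converge to a global minimizer along a path of finite length, in whatever order the variables are updated and however long some of them wait. With suitable damping, the updates may also use outdated values. The error in the objective is $O(1/t^2)$ after $t$ sweeps through the variables, regardless of how long the sweeps take. The proof rests on a bound for the length of the path that is uniform over all schedules, and we characterize the symmetric matrices for which such a bound exists. For general indefinite matrices, we find a sharp threshold: convergence to a Karush-Kuhn-Tucker point is guaranteed for objectives bounded below if the $t$th sweep takes $O(t^\beta)$ steps with $\beta<1$, and it can fail with $\beta=1$.

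## 1 Introduction

Quadratic objectives with nonnegative variables arise in support vector machines, in deconvolution, and in the subproblems of nonnegative matrix factorization. Their common form is the problem of nonnegative quadratic programming (NQP):

$$
\text{minimize}\quad F(v)=\tfrac12 v^TAv+b^Tv\qquad\text{subject to}\quad 0\le v\le \ell . \tag{1.1}
$$

Here $A$ is a symmetric $N\times N$ matrix, and $\ell_i\in(0,\infty]$. Multiplicative updates are attractive for this problem because they preserve nonnegativity and need no line search.

When $A$ is entrywise nonnegative and $b$ is negative, the classical update multiplies $v_i$ by $|b_i|/(Av)_i$ (Daube-Witherspoon & Muehllehner, 1986; Lee & Seung, 2001). Its convergence on least-squares problems was analyzed by Eggermont (1990), among others. Sha, Saul, and Lee (2003) found an update that allows arbitrary signs. The main theorem for that update is due to Sha, Lin, Saul, and Lee (2007, theorem 4). It states that if $A$ is positive definite, there are no upper bounds, and the initial vector is positive with $F(v^1)<0$, then the parallel updates converge to the minimizer. Xiao and Chen (2014) studied a related parallel update, also for positive definite matrices. Recently, Chen and So (2026) and Chen, Fan, and So (2026) proved convergence of bounded sequences generated by exponentiated gradient and other Bregman methods, without convexity. Their framework requires every step to be large relative to a scaled norm of the full gradient. This requirement fails when variables are left idle.

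Idle variables and outdated information have been studied mainly for additive updates. Luo and Tseng (1991) proved convergence of matrix splitting methods, including cyclic ones, for singular convex problems. The theory of partially asynchronous gradient projection (Bertsekas & Tsitsiklis, 1989; Tseng, 1991) allows bounded delays but also bounds the time between updates of each variable. Slowly growing waiting times appear in the quasi-cyclic rule of Tseng and Bertsekas (1987). The closest precedent for our length bound is a theorem of Güntürk and Thao (2019). It implies that relaxed projections onto finitely many subspaces of a Euclidean space, applied in any order, produce paths of uniformly bounded length if the relaxation parameters stay away from $0$ and $2$. Multiplicative updates lack such a lower bound. Their effective step size in the variable $v_i$ carries a factor of $v_i$, so an update may accomplish almost nothing even when the partial derivative is large.

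In this article, we analyze the updates of Sha et al. (2007) under general schedules. At each step, any subset of the variables may be updated, fully or partially, provided that each variable receives infinite total weight. Bounded delays are allowed if the updates are damped. Our main result, theorem 3, applies in either of two situations:

1. The schedule is arbitrary, and $A$ has the *column inclusion property*. This class contains all positive semidefinite matrices and almost all symmetric matrices.
2. The matrix is arbitrary, and the $t$th sweep through the variables takes $O(t^\beta)$ steps for some $\beta<1$.

In both situations, from any positive feasible start, either $F(v^k)\to-\infty$ or the iterates converge with finite length to a Karush-Kuhn-Tucker (KKT) point, with error $O(1/t^2)$ in the objective. The key step is an inequality that bounds the distance traveled by the decrease achieved, with no lower bound on step sizes. We show that this inequality characterizes column inclusion and that the restriction $\beta<1$ cannot be relaxed to $\beta\le1$.

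Section 2 defines the asynchronous updates. Section 3 proves convergence and examines the necessity of the assumptions. Section 4 draws consequences for two applications, and section 5 discusses what remains open.

## 2 Algorithm

Throughout, we assume that $A_{ii}>0$ for all $i$, so that the updates are defined. For a positive semidefinite matrix, this excludes only zero rows, whose variables decouple from the problem. We write $\mathcal B$ for the feasible set, $g(v)=Av+b$ for the gradient, and $\|\cdot\|$ for the $\ell_1$-norm. With $\alpha=\max_{ij}|A_{ij}|$, we have $|g_i(u)-g_i(v)|\le\alpha\|u-v\|$.

### 2.1 Updates for NQP

Split $A=A^+-A^-$ into its entrywise positive and negative parts, and set $a_i=(A^+v)_i$ and $c_i=(A^-v)_i$. For $v\in\mathcal B$ with $v_i>0$, the update of Sha et al. (2007) is

$$
\mathcal M_i(v)=\min\{\ell_i,\;m_iv_i\},\qquad m_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{2.1}
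$$

If $v_i=0$, we set $\mathcal M_i(v)=0$.

### 2.2 Step Sizes and Fixed Points

Subtracting $a_im_i^2+b_im_i-c_i=0$ from $g_i=a_i+b_i-c_i$ gives

$$
m_iv_i-v_i=-\frac{v_i}{d_i}\,g_i,\qquad d_i=a_i+\tfrac12\Big(b_i+\sqrt{b_i^2+4a_ic_i}\Big).
$$

We have $A_{ii}v_i\le d_i\le D(1+\|v\|)$ for a constant $D$ that depends only on $A$ and $b$. Clipping can shorten the step only when $g_i<0$. Hence, for all $v\in\mathcal B$,

$$
g_i(v)\,(\mathcal M_i(v)-v_i)\le0,\qquad A_{ii}\,|\mathcal M_i(v)-v_i|\le |g_i(v)|, \tag{2.2}
$$

and

$$
|\mathcal M_i(v)-v_i|\ge\frac{v_i\,|g_i(v)|}{D(1+\|v\|)}\qquad\text{unless } g_i(v)<0\text{ and }\mathcal M_i(v)=\ell_i. \tag{2.3}
$$

A point $v\in\mathcal B$ is a KKT point if $g_i(v)\le0$ whenever $v_i>0$ and $g_i(v)\ge0$ whenever $v_i<\ell_i$. For convex problems, the KKT points are the global minimizers. The updates also have spurious fixed points, at which $v_i=0$ and $g_i(v)<0$ for some $i$.

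### 2.3 Schedules and Delays

Fix a maximum delay $\tau\ge0$ and a positive vector $v^1\in\mathcal B$, and put $v^k=v^1$ for $k<1$. At step $k$, variable $i$ sees a *reading* $\hat v^{k,i}$ of the current vector. Its own value is current, but the others may be outdated:

$$
\hat v^{k,i}_i=v^k_i,\qquad \hat v^{k,i}_j\in\{v_j^{k-\tau},\dots,v_j^k\}\quad (j\ne i).
$$

The asynchronous update is

$$
v_i^{k+1}=(1-\theta_i^k)\,v_i^k+\theta_i^k\,\mathcal M_i(\hat v^{k,i}), \tag{2.4}
$$

where the weights satisfy

$$
0\le\theta_i^k\le\bar\theta\le1,\qquad \sum_k\theta_i^k=\infty\quad\text{for every } i. \tag{2.5}
$$

Weights and readings may be chosen adaptively or by an adversary. All iterates and readings lie in $\mathcal B$.

Without delays, we allow $\bar\theta=1$. Weights in $\{0,1\}$ then describe the unmodified update applied to any sequence of blocks in which each variable occurs infinitely often. The parallel algorithm is the case $\theta_i^k\equiv1$. With delays, we assume that

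$$
\bar\theta\,\lambda\,(2\tau+1)<2\qquad\text{if }\tau\ge1, \tag{2.6}
$$

where $\lambda$ is the spectral norm of the matrix with elements $|A_{ij}|/\sqrt{A_{ii}A_{jj}}$. A sequence obeying equations 2.4 to 2.6 is called a *run*.

We measure progress in *sweeps*. Let $k_1=1$, and let $k_{t+1}$ be the first index such that $\sum_{k_t\le k<k_{t+1}}\theta_i^k\ge1$ for every $i$. The $t$th sweep consists of the steps $k_t\le k<k_{t+1}$, and its duration is $T_t=k_{t+1}-k_t$.

## 3 Convergence Analysis

We first find a quantity that decreases along every run. We then use it to control the length of the path and to prove convergence. Finally, we show what goes wrong when the assumptions are weakened.

Let $\Delta^k=v^{k+1}-v^k$ and $\hat g_i^k=g_i(\hat v^{k,i})$. For a set $S$ of indices, with complement $S^c$, a subscript $S$ denotes restriction to $S$, padded with zeros where appropriate. Define

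$$
y_S^k=\sum_{i\in S}|\hat g_i^k\Delta_i^k|,\qquad z_S^k=\sum_{i\in S}A_{ii}(\Delta_i^k)^2,\qquad w_S^k=y_S^k+\sum_{s=1}^{\tau}z_S^{k-s}. \tag{3.1}
$$

We omit the subscript when $S$ contains all indices. Equation 2.2 shows that $\hat g_i^k\Delta_i^k\le0$ and $z_S^k\le\bar\theta y_S^k$.

The symbols $C$ and $\kappa$ denote positive constants whose values may change from line to line. Through the end of section 3.2.3, they depend only on $A$, $\tau$, and $\bar\theta$.

### 3.1 Monotonic Convergence

The first lemma is a quantitative form of the auxiliary function bound of Sha et al. (2007, theorem 1).

**Lemma 1.** *Let $v\in\mathcal B$, and suppose that $u_i$ lies between $v_i$ and $\mathcal M_i(v)$ for every $i$. Then*

$$
F(u)\le F(v)-\tfrac12\sum_iA_{ii}(u_i-v_i)^2 .
$$

**Proof.** We may discard the indices with $v_i=0$, since $u_i=0$ for these. Put $x_i=u_i/v_i$, which lies between $1$ and $m_i$. In the terms involving $A^+$, use $x_ix_j\le(x_i^2+x_j^2)/2$. In those involving $A^-$, use $x_ix_j\ge1+\log x_i+\log x_j$. The logarithms exist because $A^-_{ij}>0$ implies $c_i,c_j>0$ and hence $m_i,m_j>0$. We obtain

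$$
F(u)-F(v)\le\sum_iv_i\phi_i(x_i),\qquad \phi_i(x)=\tfrac12a_i(x^2-1)+b_i(x-1)-c_i\log x,
$$

where the last term is absent if $c_i=0$. The function $\phi_i$ satisfies $\phi_i''\ge a_i$ and is minimized over $x\ge0$ at $m_i$. Thus $\phi_i'(x_i)(1-x_i)\ge0$, and

$$
0=\phi_i(1)\ge\phi_i(x_i)+\tfrac12a_i(1-x_i)^2.
$$

The lemma follows from $a_i\ge A_{ii}v_i$. ∎

To handle delays, we add a weighted sum of recent squared steps to the objective. This is a standard device for asynchronous methods (see, e.g., Sun, Hannah, & Yin, 2017). Let $\sigma=1/(1+\lambda)$ if $\tau=0$, and let $\sigma=\big(1-\bar\theta\lambda(2\tau+1)/2\big)/(1+\tau)$ otherwise. In both cases, $\sigma>0$. Define

$$
H_S^k=\Big(\frac\lambda2+\sigma\Big)\sum_{s=1}^\tau(\tau+1-s)\,z_S^{k-s}.
$$

We will need a descent inequality for the part of a step that lies in any given set $S$.

**Lemma 2.** *For every run, every set $S$, and every $k\ge1$,*

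$$
F(v^k+\Delta_S^k)-F(v^k)+H_S^{k+1}-H_S^k\le-\sigma w_S^k+X_S^k, \tag{3.2}
$$

*where $X_S^k=\alpha\|\Delta_S^k\|\sum_{s=1}^\tau\|\Delta_{S^c}^{k-s}\|$.*

**Proof.** Expanding the quadratic gives

$$
F(v^k+\Delta_S^k)-F(v^k)=-y_S^k+\sum_{i\in S}\big(g_i(v^k)-\hat g_i^k\big)\Delta_i^k+\tfrac12(\Delta_S^k)^TA\Delta_S^k. \tag{3.3}
$$

The last term is at most $\lambda z_S^k/2$.

Suppose that $\tau=0$, and write $-\delta$ for the left-hand side. Lemma 1 gives $z_S^k\le2\delta$. The middle term vanishes, so $y_S^k\le\delta+\lambda z_S^k/2\le(1+\lambda)\delta$. This is equation 3.2.

Now suppose that $\tau\ge1$. We have $|g_i(v^k)-\hat g_i^k|\le\sum_{s=1}^\tau\sum_j|A_{ij}||\Delta_j^{k-s}|$. Separating $j\in S$ from $j\notin S$, we bound the middle term in equation 3.3 by

$$
\frac\lambda2\sum_{s=1}^\tau\big(z_S^k+z_S^{k-s}\big)+X_S^k.
$$

Also, $H_S^{k+1}-H_S^k=(\lambda/2+\sigma)\big(\tau z_S^k-\sum_{s=1}^\tau z_S^{k-s}\big)$. The left-hand side of equation 3.2 is therefore at most

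$$
-y_S^k+\Big(\frac{\lambda(2\tau+1)}2+\sigma\tau\Big)z_S^k-\sigma\sum_{s=1}^\tau z_S^{k-s}+X_S^k .
$$

Since $z_S^k\le\bar\theta y_S^k$ and $\bar\theta\le1$, the first two terms sum to at most $-\sigma y_S^k$. ∎

Let $V^k=F(v^k)+H^k$. We always have $V^1=F(v^1)$, and without delays, $V^k=F(v^k)$ for all $k$.

**Theorem 1.** *Every run satisfies $V^k-V^{k+1}\ge\sigma w^k$. Either $F(v^k)\to-\infty$, or $V^k$ decreases to a finite limit $F^\infty$ and*

$$
|F(v^k)-F^\infty|\le C\,(V^k-F^\infty). \tag{3.4}
$$

**Proof.** The first statement is lemma 2 with $S^c$ empty. If $V^k\to-\infty$, then $F(v^k)\le V^k$ also tends to $-\infty$. Otherwise, equation 3.4 follows from $0\le H^k\le Cw^k\le C(V^k-F^\infty)$. ∎

### 3.2 Global Convergence

#### 3.2.1 Outline of the Proof

Theorem 1 controls the squares of the steps, whereas we want to sum the steps themselves. We proceed in three stages. First, we show that a run of finite length cannot end at a spurious fixed point. Second, we bound the length of any part of a run by the decrease in $V$, assuming column inclusion. Third, we show that a sweep with little progress can occur only when $V$ is close to one of finitely many values. The last fact yields the rate of convergence, and it also lets us treat general matrices when the sweeps are short enough.

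For a nonempty interval of steps $I=[p,q)$, with $1\le p<q$, define

$$
L_S(I)=\sum_{k=p-\tau}^{q-1}\|\Delta_S^k\|,\qquad W_S(I)=\sum_{k=p}^{q-1}w_S^k .
$$

Note that the length $L_S(I)$ includes the $\tau$ steps before $I$. We will use three elementary facts.

- **(a)** Every iterate $v^k$ and reading $\hat v^{k,i}$ with $p\le k\le q$ lies within distance $L(I)$ of $v^p$.
- **(b)** For a single step, $L_S([k,k+1))\le C\sqrt{w_S^k}$. This follows from $z_S^k\le y_S^k$ and the Cauchy-Schwarz inequality.
- **(c)** If $I$ is partitioned into intervals $J_j$, then $L_S(I)\le\sum_jL_S(J_j)\le(\tau+1)L_S(I)$. Indeed, step $k$ is counted in $L_S(J_j)$ exactly when $J_j$ meets $\{k,\dots,k+\tau\}$.

Facts (b) and (c), together with theorem 1, give a bound that is valid for every matrix but deteriorates on long intervals:

$$
L([p,q))\le C\sqrt{(q-p)(V^p-V^q)}. \tag{3.5}
$$

#### 3.2.2 Positivity and Limits

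The next lemma uses the observation of Sha et al. (2007) that a positive variable with a negative partial derivative moves away from zero.

**Lemma 3.** *If a run satisfies $\sum_k\|\Delta^k\|<\infty$, then its limit $v^*$ is a KKT point.*

**Proof.** Let $P$ be the set of indices $i$ such that $b_i<0$ or row $i$ of $A$ has a negative element. We claim that $v_i^k>0$ for all $i\in P$ and all $k$. If $b_i<0$, then $m_i>0$. If $A_{ij}<0$, then $j\in P$ by symmetry, so by induction on $k$, the reading has $c_i>0$, and again $m_i>0$. This proves the claim. For $i\notin P$, we have $g_i\ge0$ throughout $\mathcal B$.

The readings converge to $v^*$. Suppose that the KKT conditions fail at an index $i$. One possibility is that $g_i(v^*)>0$ and $v_i^*>0$. The other is that $g_i(v^*)<0$ and $v_i^*<\ell_i$. In the second case, $i\in P$, and $v_i^k$ is eventually nondecreasing by equation 2.2, so again $v_i^*>0$. In either case, equation 2.3 shows that $|\mathcal M_i(\hat v^{k,i})-v_i^k|$ is bounded away from zero for large $k$. Since $\sum_k\theta_i^k=\infty$, the run has infinite length, a contradiction. ∎

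#### 3.2.3 The Length of the Path

We say that $A$ has the *column inclusion property* if, for every set $S$, the columns of the block $A_{SS^c}$ lie in the range of the principal block $A_{SS}$ (cf. Horn & Johnson, 2013, section 7.1). Because $A$ is symmetric, an equivalent condition is that for every $S$ and every vector $x$ supported in $S$,

$$
(Ax)_S=0\quad\Longrightarrow\quad Ax=0. \tag{3.6}
$$

Positive semidefinite matrices have this property, since the hypothesis in equation 3.6 gives $x^TAx=0$. So do all symmetric matrices whose principal minors are nonzero. We assume the property throughout this subsection. It implies that

$$
g_S(v)\in b_S+\operatorname{range}(A_{SS})\qquad\text{for all } v \text{ and } S. \tag{3.7}
$$

Let $\gamma$ be the smallest nonzero value, over all $S$, of the $\ell_\infty$-distance from $b_S$ to $\operatorname{range}(A_{SS})$. If all these distances vanish, put $\gamma=\infty$. This happens whenever $b\in\operatorname{range}(A)$.

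Call a set $S$ *controlled* if, for all $b$ and $\ell$, all runs, and all intervals $I$,

$$
L(I)\le C\Big(\sqrt{W_S(I)}+W_S(I)/\gamma+L_{S^c}(I)\Big). \tag{3.8}
$$

The empty set is controlled, and our goal is to show that the full set is. Induction on the number of participating sets is familiar from the study of products of projections (Meshulam, 1996; Güntürk & Thao, 2019). In our induction, the variables outside $S$ keep moving and enter as a disturbance. We remove from $S$ the variable with the largest partial derivative, because it cannot move far without lowering $V$.

Fix a nonempty set $S$ and an interval $I$. We divide $I$, from left to right, into *phases*. For a phase that starts at $p$, put $\rho=\|g_S(v^p)\|_\infty$. The phase is $J=[p,q)$, where $q>p$ is the first index with

$$
L([p,q))\ge\rho/(2\alpha), \tag{3.9}
$$

or the right endpoint of $I$ if that comes sooner. A phase is *complete* if it satisfies equation 3.9. Only the last phase can be incomplete.

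**Lemma 4.** *If all proper subsets of $S$ are controlled, then equation 3.8 holds on every phase $J$.*

**Proof.** Write $W=W_S(J)$ and $E=L_{S^c}(J)$. If $J$ is a single step, use fact (b). Otherwise, $L([p,q-1))<\rho/(2\alpha)$. Applying fact (b) to the last step gives

$$
L(J)\le\rho/(2\alpha)+C\sqrt W+E,
$$

which suffices if $\rho\le\sqrt W$.

Suppose that $\rho>\sqrt W$, and choose $i\in S$ with $|g_i(v^p)|=\rho$. By fact (a) on $[p,q-1)$, we have $|\hat g_i^k|\ge\rho/2$ for all $k\in J$. Hence

$$
\sum_{k\in J}|\Delta_i^k|\le 2W/\rho\le2\sqrt W .
$$

By fact (b), the $\tau$ preceding steps move variable $i$ by at most $C\sqrt W$. Thus $L_{\{i\}}(J)\le C\sqrt W$. Since $S\setminus\{i\}$ is controlled,

$$
L(J)\le C\big(\sqrt W+W/\gamma+E+L_{\{i\}}(J)\big),
$$

and the lemma follows. ∎

We cannot simply add these bounds, because the sum of the square roots may be much larger than the square root of the sum. The next lemma overcomes this difficulty.

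**Lemma 5.** *If all proper subsets of $S$ are controlled, then $S$ is controlled.*

**Proof.** For the phases $J_j$ of $I$, write

$$
\Lambda_j=L(J_j),\quad W_j=W_S(J_j),\quad E_j=L_{S^c}(J_j),\quad U_j=W_j/\gamma+E_j .
$$

Let $G$ denote the expression in parentheses in equation 3.8. By lemma 4 and fact (c),

$$
\Lambda_j\le C_1\big(\sqrt{W_j}+U_j\big),\qquad \sum_jU_j\le CG. \tag{3.10}
$$

In particular, each individual $\Lambda_j$ is at most $CG$. By fact (c), it remains to show that the sum of $\Lambda_j$ over the complete phases is at most $CG$.

*Case 1: $b_S\notin\operatorname{range}(A_{SS})$.* Equation 3.7 gives $\rho\ge\gamma$, so every complete phase has $\Lambda_j\ge\gamma/(2\alpha)$. Consequently,

$$
C_1\sqrt{W_j}\le\frac{\Lambda_j}2+\frac{C_1^2W_j}{2\Lambda_j}\le\frac{\Lambda_j}2+\frac{\alpha C_1^2W_j}{\gamma}.
$$

Equation 3.10 now gives $\Lambda_j\le CU_j$, and we sum over $j$.

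*Case 2: $b_S\in\operatorname{range}(A_{SS})$.* With $\dagger$ denoting the pseudoinverse, define

$$
Q(v)=\tfrac12\,g_S(v)^TA_{SS}^\dagger\,g_S(v),\qquad \Phi^k=Q(v^k)+H_S^k .
$$

By equation 3.7, $g_S(v)$ lies in the range of $A_{SS}$. For $x$ supported in $S$, it follows that

$$
Q(v+x)-Q(v)=g(v)^Tx+\tfrac12x^TAx=F(v+x)-F(v).
$$

Lemma 2 therefore holds with $Q$ in place of $F$.

Consider a complete phase $J_j=[p,q)$. We have $\|g_S\|_\infty\le\rho+\alpha\Lambda_j\le3\alpha\Lambda_j$ at the points $v^p,\dots,v^q$ and at the points $v^k+\Delta_S^k$ with $k\in J_j$. Thus

$$
|Q(v^{k+1})-Q(v^k+\Delta_S^k)|\le C\Lambda_j\|\Delta^k_{S^c}\| .
$$

Moreover, $\sum_{k\in J_j}X_S^k\le\alpha\Lambda_jE_j$, and both $H_S^p$ and $H_S^q$ are at most $C\Lambda_j^2$. Summing equation 3.2 over the phase, we find a constant $C_2$ such that

$$
\Phi^p-\Phi^q\ge\sigma W_j-C_2\Lambda_jE_j,\qquad |\Phi^p|,\,|\Phi^q|\le C_2\Lambda_j^2 . \tag{3.11}
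$$

As in arguments of Łojasiewicz type, we pass to a square root. Since $\Phi$ may be negative, we use $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$. Put

$$
\epsilon=\min\Big\{\frac1{2C_1},\ \frac{\sigma}{8C_1^2C_2}\Big\}.
$$

If $U_j<\epsilon\Lambda_j$, then equation 3.10 gives $\sqrt{W_j}\ge\Lambda_j/(2C_1)$, and equation 3.11 gives $\Phi^p-\Phi^q\ge\sigma\Lambda_j^2/(8C_1^2)$. Between $\Phi^q$ and $\Phi^p$, the slope of $\psi$ is at least $1/(2\sqrt{C_2}\Lambda_j)$. Hence

$$
\psi(\Phi^p)-\psi(\Phi^q)\ge\kappa\Lambda_j .
$$

If instead $U_j\ge\epsilon\Lambda_j$, then $\Lambda_j\le U_j/\epsilon$ and $|\psi(\Phi^p)-\psi(\Phi^q)|\le2\sqrt{C_2}\,U_j/\epsilon$. Every complete phase therefore satisfies

$$
\kappa\Lambda_j\le\psi(\Phi^p)-\psi(\Phi^q)+CU_j .
$$

The complete phases are consecutive, so the differences telescope. By equation 3.11, the two remaining terms are bounded in magnitude by $\sqrt{C_2}$ times the lengths of the first and last complete phases. Each of these lengths is at most $CG$, and so is $\sum_jU_j$. ∎

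By induction, the set of all indices is controlled. Since $\sigma W([p,q))\le V^p-V^q$ by theorem 1, we obtain the length inequality.

**Theorem 2.** *Suppose that $A$ has the column inclusion property. There is a constant $C$, depending only on $A$, $\tau$, and $\bar\theta$, such that for every run and all $1\le p<q$,*

$$
\sum_{k=p}^{q-1}\|v^{k+1}-v^k\|\le L([p,q))\le C\Big(\sqrt{V^p-V^q}+\frac{V^p-V^q}{\gamma}\Big). \tag{3.12}
$$

#### 3.2.4 Progress in One Sweep

We return to a general symmetric matrix with positive diagonal. From now on, constants may depend on the problem and the run, but not on $t$ or $k$. For the $t$th sweep, define

$$
\delta_t=V^{k_t}-V^{k_{t+1}},\qquad L_t=L([k_t,k_{t+1})),
$$

$$
R_t=1+\|v^1\|+\sum_{k<k_t}\|\Delta^k\|,\qquad \eta_t=(R_t\delta_t)^{1/3}+L_t .
$$

The next lemma adapts an error bound technique used for synchronous methods on quadratic objectives (Luo & Tseng, 1992; Tseng, Bomze, & Schachinger, 2011). The latter work derives sublinear rates for affine-scaling updates. Here, the information about different variables is collected at different times, and the iterates are not assumed to be bounded.

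**Lemma 6.** *There are a finite set $\mathcal C\subset\mathbb R$ and a number $\eta_0>0$ such that $\operatorname{dist}(V^{k_t},\mathcal C)\le C\eta_t^2$ whenever $\eta_t\le\eta_0$.*

**Proof.** Write $v=v^{k_t}$ and $\eta=\eta_t$, and assume that $\eta\le1$. Note that $\delta_t\le R_t\delta_t\le\eta^3$.

Fix an index $i$. By theorem 1, the sum of $|\hat g_i^k\Delta_i^k|$ over the sweep is at most $\delta_t/\sigma$. The weights of variable $i$ sum to at least one, so some reading $r=\hat v^{k,i}$ in the sweep satisfies

$$
|g_i(r)|\,|\mathcal M_i(r)-r_i|\le\delta_t/\sigma. \tag{3.13}
$$

By fact (a), all readings in the sweep are within $\eta$ of $v$. In particular, $1+\|r\|\le2R_t$. Call $i$ *free* if $|g_i(r)|\le4\alpha\eta$. In that case, $|g_i(v)|\le5\alpha\eta$.

Suppose that $i$ is not free. If $\mathcal M_i(r)=\ell_i$, put $\bar v_i=\ell_i$. Otherwise, put $\bar v_i=0$, and note that equations 2.3 and 3.13 give $r_ig_i(r)^2\le C\eta^3$. In both cases,

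$$
|r_i-\bar v_i|\,|g_i(r)|\le C\eta^2 .
$$

At every step $k'$ of the sweep, $|\hat g_i^{k'}|\ge|g_i(r)|-2\alpha\eta\ge|g_i(r)|/2$. Since $r_i=v_i^k$, it follows that $|v_i-r_i|\,|g_i(r)|\le2\delta_t/\sigma$. Thus $|v_i-\bar v_i|\,|g_i(r)|\le C\eta^2$. Using $|g_i(r)|>4\alpha\eta$ and $|g_i(v)|\le2|g_i(r)|$, we conclude that

$$
|v_i-\bar v_i|\le C\eta,\qquad |v_i-\bar v_i|\,|g_i(v)|\le C\eta^2. \tag{3.14}
$$

Now consider the following linear system for $u\in\mathbb R^N$:

$$
g_i(u)=0\quad(i\text{ free}),\qquad u_i=\bar v_i\quad(i\text{ not free}).
$$

The vector $v$ satisfies it with residual at most $C\eta$. At most $3^N$ such systems can occur, and the residual of an inconsistent linear system is bounded away from zero. For sufficiently small $\eta_0$, the system is therefore consistent. The pseudoinverse then gives a solution $u$ with $\|u-v\|\le C\eta$. This solution need not be feasible.

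Any two solutions $u,u'$ of the same system satisfy

$$
F(u')-F(u)=\tfrac12\big(g(u)+g(u')\big)^T(u'-u)=0.
$$

Let $\mathcal C$ be the finite set of values of $F$ on the solutions of these systems. By equation 3.14 and the bound for free indices,

$$
|F(v)-F(u)|=\big|g(v)^T(v-u)-\tfrac12(v-u)^TA(v-u)\big|\le C\eta^2 .
$$

Finally, $0\le V^{k_t}-F(v)=H^{k_t}\le CL_t^2\le C\eta^2$. ∎

#### 3.2.5 Convergence of the Iterates

We can now prove the main result.

**Theorem 3.** *Let $A$ be symmetric with positive diagonal, and consider any run from any positive vector $v^1\in\mathcal B$. Assume at least one of the following:*

*(i) $A$ has the column inclusion property.*

*(ii) $T_t=O(t^\beta)$ for some $0\le\beta<1$.*

*Then either $F(v^k)\to-\infty$, or the run has finite length and converges to a KKT point $v^*$. In the latter case,*

$$
|F(v^k)-F(v^*)|\le C/t^2\qquad\text{for all } k\ge k_t, \tag{3.15}
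$$

*and under assumption (i), also $\|v^k-v^*\|\le C/t$ for all $k\ge k_t$.*

*In particular, if $A$ is positive semidefinite and $F$ is bounded below on $\mathcal B$, then every run converges to a global minimizer at these rates.*

**Proof.** By theorem 1, we may assume that $V^k$ decreases to a finite limit $F^\infty$. Put $e_t=V^{k_t}-F^\infty$, so that $\delta_t=e_t-e_{t+1}$.

Under either assumption, there are positive numbers $\epsilon_t\to0$ such that

$$
L_t^2\le\epsilon_t\,t\,\delta_t,\qquad R_t\le Ct. \tag{3.16}
$$

Under (i), theorem 2 shows that $R_t$ is bounded and, since $\delta_t\le e_1$, that $L_t^2\le C\delta_t$. Under (ii), equation 3.5 gives $L_t^2\le Ct^\beta\delta_t$ and $R_t\le C\sqrt{k_t}\le Ct^{(1+\beta)/2}$.

Because $\sum_t\delta_t<\infty$, we have $t\delta_t\to0$ along a subsequence. By equation 3.16, $\eta_t\to0$ along the same subsequence, so lemma 6 shows that $F^\infty\in\mathcal C$. Since $\mathcal C$ is finite, $\operatorname{dist}(V^{k_t},\mathcal C)=e_t$ for large $t$. It follows that $e_t\le C\eta_t^2$ for all large $t$: use lemma 6 if $\eta_t\le\eta_0$, and use $e_t\le e_1$ otherwise. By the definition of $\eta_t$ and equation 3.16,

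$$
\delta_t\ge\kappa\,e_t\min\Big\{\frac{\sqrt{e_t}}{R_t},\ \frac1{\epsilon_tt}\Big\}. \tag{3.17}
$$

Let $x_t=t^2e_t/R_t^2$, and take $t\ge2$ large enough that equation 3.17 holds and $\epsilon_t\le\kappa/2$. If $x_t\ge4/\kappa^2$, then $\delta_t\ge2e_t/t$. Since $R_t$ is nondecreasing,

$$
x_{t+1}\le(1+1/t)^2(1-2/t)\,x_t\le x_t .
$$

If $x_t<4/\kappa^2$, then $x_{t+1}\le4x_t<16/\kappa^2$. Hence $x_t$ is bounded, which means that

$$
e_t\le CR_t^2/t^2. \tag{3.18}
$$

We already know that $R_t$ is bounded under (i). Under (ii), sweeps $t$ through $2t-1$ contain $O(t^{1+\beta})$ steps. Equations 3.5 and 3.18 give

$$
R_{2t}\le R_t+C\sqrt{t^{1+\beta}e_t}\le\big(1+Ct^{-(1-\beta)/2}\big)R_t .
$$

The product of these factors over $t=1,2,4,\dots$ converges, so $R_t$ is bounded in this case too.

The run therefore has finite length, and its limit is a KKT point by lemma 3. Equation 3.18 gives $e_t=O(1/t^2)$, and equation 3.15 follows from equation 3.4. Under (i), letting $q\to\infty$ in theorem 2 gives $\|v^k-v^*\|\le C\sqrt{e_t}\le C/t$ for $k\ge k_t$. The last statement holds because positive semidefinite matrices satisfy (i) and KKT points of convex problems are global minimizers. ∎

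### 3.3 Sharpness of the Results

We begin with a converse to theorem 2. Without column inclusion, a run can travel a fixed distance while achieving an arbitrarily small decrease.

**Theorem 4.** *Suppose that $A$ lacks the column inclusion property. Let $b=-A\mathbf 1$, where $\mathbf 1$ is the vector of ones, and let $\ell_i=\infty$ and $\tau=0$. For every $\delta>0$, there are a run and an index $q$ such that*

$$
\|v^q-v^1\|\ge\tfrac14,\qquad F(v^1)-F(v^q)\le\delta .
$$

*Thus an inequality of the form of equation 3.12 holds for all problems with matrix $A$ and all runs if and only if $A$ has the column inclusion property.*

**Proof.** Choose $S$ and $x$ that violate equation 3.6, with $S$ as small as possible. Then the support of $x$ is exactly $S$. We scale $x$ so that $\|x\|_\infty=1/4$.

The rows of $A$ indexed by $S$ are linearly independent. Otherwise, some nonzero vector supported in $S$ would lie in the kernel of $A$. Subtracting a multiple of it from $x$ would shrink the support without changing $Ax$, contrary to the choice of $S$. Hence there is a vector $u$ with $(Au)_S=-x_S$.

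For small $\epsilon>0$, the segment $\{\mathbf 1+\epsilon u+sx:0\le s\le1\}$ lies in $[1/2,3/2]^N$. Along this segment, $g_S=-\epsilon x_S$. For $i\in S$, equations 2.2 and 2.3 show that $\mathcal M_i(v)-v_i$ has the sign of $x_i$ and is bounded away from zero there. For a large integer $n$, we can therefore start at $v^1=\mathbf 1+\epsilon u$ and choose weights so that each of the first $n$ steps equals $x/n$. Afterward, we use constant positive weights. The first $n$ steps move the iterate by $x$ and lower $F$ by $\epsilon x^Tx$, which can be made smaller than $\delta$. ∎

For general matrices, convergence itself can fail, and it does so at the endpoint of the range in assumption (ii). The construction is given in the appendix.

**Theorem 5.** *There is a problem with eight variables, positive diagonal, and a bounded feasible set that admits the following two runs, both without delays and with weights in $\{0,1\}$:*

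1. *A run with $T_t=O(t)$ that does not converge.*
2. *A run with $T_t=O(t^2)$ that has no KKT point among its accumulation points.*

**Remark 1.** The exponents in the rates of theorem 3 cannot be improved, even for parallel updates. Take $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $b=-\mathbf 1$, with no upper bounds. The minimizer is $v^*=(0,1)$, and $g(v^*)=0$. The updates are $v_1'=v_1/(2v_1+v_2)$ and $v_2'=v_2/(v_1+v_2)$. After one step, $v_2\le1$, and from then on, $1/v_1'\le2+1/v_1$. Hence $v_1^k\ge\kappa/k$ and $F(v^k)-F(v^*)\ge\kappa/k^2$.

**Remark 2.** Damping cannot be omitted in general when there are delays. Take $N=3$, $A=\mathbf 1\mathbf 1^T$, and $b=-3\cdot\mathbf 1$, with no upper bounds and all weights equal to one. Let each variable refresh its reading of the others at steps $1,4,7,\dots$, so that $\tau=2$. If all variables equal $x$ and the stored value is $\hat x$, one step replaces $x$ by $3x/(x+2\hat x)$. Three steps after a refresh, $x$ has become $f(x)=9/(3+2x+4x^2)$. This map is injective on $[0,\infty)$, its only fixed point there is $1$, and $f'(1)=-10/9$. The iterates therefore fail to converge from $x\mathbf 1$ for every positive $x\ne1$.

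## 4 Applications

Both applications described by Sha et al. (2007) lead to positive semidefinite matrices that may be singular. We record what our results give in each.

### 4.1 Acoustic Time Delay Estimation

This problem minimizes $\frac12\|Kv-x\|_2^2$ over $v\ge0$, where $x$ is a recorded signal and the columns of $K$ are nonzero delayed copies of the source. Here $A=K^TK$ and $b=-K^Tx$. The vector $b$ lies in the range of $A$, so $\gamma=\infty$. By theorem 3, the estimated amplitudes converge under every schedule, even when there are more candidate echoes than samples. If $F^*$ is the optimal value, theorem 2 gives

$$
\sum_k\|v^{k+1}-v^k\|\le C\sqrt{F(v^1)-F^*}.
$$

The constant does not depend on the recording, the initial vector, or the order of the updates. Different schedules may select different minimizers, but all of them stay close to a nearly optimal initial estimate.

### 4.2 Large Margin Classification

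The soft margin dual without a bias term has $A_{ij}=y_iy_jx_i^Tx_j$, $b=-\mathbf 1$, and finite upper bounds. Here the $x_i$ are nonzero examples with labels $y_i=\pm1$. The matrix is singular whenever the number of examples exceeds the dimension. In practice, one often works for long periods on the likely support vectors and revisits the other examples only occasionally. Theorem 3 shows that the dual coefficients converge to an optimal vector under any such rule, provided that no example is abandoned forever. With the damping in equation 2.6, the same is true when the examples are divided among processors that communicate with bounded delay.

## 5 Summary and Discussion

We have extended the convergence theorem of Sha et al. (2007) from parallel updates on strictly convex problems to asynchronous updates on singular and indefinite problems, with or without upper bounds. For convex problems, and for almost all symmetric matrices, the order and frequency of the updates do not affect convergence as long as every variable receives infinite total weight. Column inclusion is exactly the condition under which the length of the path is uniformly controlled by the decrease in the objective. Over all symmetric matrices with positive diagonal, sweeps of duration $O(t^\beta)$ guarantee convergence on problems bounded below if and only if $\beta<1$.

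Several quantitative questions remain. The constant in theorem 2 comes from an induction over subsets and may be very large. The constants in theorem 3 depend on the run, so those rates are not bounds on worst-case complexity. The damping condition in equation 2.6 is sufficient, but we have not shown it to be optimal. It would be useful to know whether it can be replaced by a condition that depends on the delay alone.

## Appendix: Proof of Theorem 5

The construction is based on the six-move cycle of Powell (1973) for coordinate search. We realize this pattern with multiplicative updates inside a box and add a flat direction along which the iterates can drift.

**The problem.** Group eight variables into pairs numbered $0,1,2,3$, and let every upper bound equal $2$. Let $1+\xi_j$ be the average of pair $j$, and let $\zeta_j$ be the difference of its two members. Put $X=\xi_0+\xi_1$, $Y=\xi_2$, and $Z=\xi_3$. Up to an additive constant, the objective is

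$$
F=-(XY+YZ+ZX)+\sum_{j=0}^3\zeta_j^2 .
$$

All diagonal elements of $A$ equal $2$.

We start with all $\zeta_j=0$, and each step updates both members of one pair with weight one. By symmetry, the $\zeta_j$ remain zero. Each step thus changes exactly one of $X,Y,Z$. If $h$ is the sum of the other two, the updated variables have partial derivative $-h/2$. Suppose that $v\in[1/2,3/2]^8$ and $|h|\le1$. By equations 2.2 and 2.3, no clipping occurs, and the change has the sign of $h$ and magnitude between $\kappa|h|$ and $|h|/4$.

**The moves.** Fix $\bar r\in\{0,1/20\}$. We construct numbers $s_n=(-1)^nr_n$ for $n\ge100$, with

$$
\bar r+\frac1n\le r_n\le\bar r+\frac1n+\frac1{2n^2}. \tag{A.1}
$$

Initially, $\xi_0=0$ and $(X,Y,Z)=(s_{100},s_{101},s_{102})$, where $r_n=\bar r+1/n$ for these three indices.

Moves $n=100,101,\dots$ act on $X,Y,Z$ in cyclic order. Before move $n$, the quantity to be changed equals $s_n$, and the other two equal $s_{n+1}$ and $s_{n+2}$. Throughout the move, $h=(-1)^{n+1}(r_{n+1}-r_{n+2})$, and equation A.1 gives

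$$
\frac1{2(n+2)^2}\le r_{n+1}-r_{n+2}\le\frac3{2(n+1)^2}.
$$

Repeated updates of one pair therefore drive the quantity from $s_n$ toward the opposite sign. We stop as soon as it has that sign and magnitude at least $\bar r+1/(n+3)$, and we call its value $s_{n+3}$. The overshoot is at most

$$
\frac{|h|}4\le\frac3{8(n+1)^2}\le\frac1{2(n+3)^2},
$$

so equation A.1 is preserved. At all times, $|X|,|Y|,|Z|\le0.061$. Move $n$ covers the distance $r_n+r_{n+3}$, which lies between $2/(n+3)$ and $0.122$. It takes $O(n)$ steps if $\bar r=0$ and $O(n^2)$ steps if $\bar r=1/20$.

**The drift.** Group the moves into rounds of six. In each round, $X$ moves down once and up once. We assign one of these moves to pair $0$ and the other to pair $1$. Pair $0$ takes the upward moves until $\xi_0>1/4$ at the end of a round. It then takes the downward moves until $\xi_0<-1/4$, and so on. Since the harmonic series diverges, each stage ends, and $\xi_0$ does not converge.

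Throughout, $|\xi_0|\le0.372$ and $|\xi_1|=|X-\xi_0|\le0.433$. By induction over the steps, the iterates remain in $[1/2,3/2]^8$, as the step estimates required.

**The sweeps.** Every round updates every variable with weight one. Hence the $t$th sweep ends no later than the $t$th round and is contained in two consecutive rounds. This gives $T_t=O(t)$ when $\bar r=0$, which proves the first claim.

When $\bar r=1/20$, it gives $T_t=O(t^2)$. Every accumulation point lies in the interior of the box and has all $\zeta_j=0$. If such a point were a KKT point, it would satisfy $X+Y=Y+Z=Z+X=0$, and hence $X=Y=Z=0$. But at every step, at least two of $|X|,|Y|,|Z|$ exceed $1/20$. This proves the second claim. ∎
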